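# Energy Analysis for All-to-All Exchange Over Noisy Wireless Networks: Three Analog Rounds Reach the Shannon Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized systems often require each of $N$ devices to learn a short message from every other device. Over noisy broadcast links, Gallager's protocol does this for one-bit messages with energy $O(\ln\ln N)$ per device, and this order is optimal for binary transmission at a fixed error rate. This paper asks whether the growth with $N$ remains necessary when devices may send arbitrary real signals over Gaussian links under a hard energy budget. We show that it does not. Three rounds with energy $2b\ln2+O(\sqrt b)$ per device deliver all $b$-bit messages to all devices, uniformly in $N$. One-bit messages therefore need only constant energy, and the energy per bit tends to the Shannon limit however slowly $b$ grows. The order of the second term is optimal among bounds uniform in $N$. We also prove that three rounds are necessary: for one-bit messages and unlimited bandwidth, the minimum energy is $(2+o(1))\ln N$ with one round and $(2+o(1))\ln\ln N$ with two. The main tool is an analog relaying scheme that announces the parity of $k$ bits with total energy $O(k^{2/3})$.

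## I. Introduction

Networks without a central server rely on direct exchanges between devices. In decentralized federated learning (DFL), for example, each device broadcasts a quantized update and aggregates the updates that it hears [1]. Such messages can be short while the network is large. A short message cannot be protected by a long code, so if each sender acts alone, its energy must grow like $\ln N$ before a receiver can decode all $N$ messages. This obstacle is one reason why the theory of massive access uses a per-user error probability [11]. Wireless devices overhear one another, however, and can cooperate.

El Gamal [2] asked how much such cooperation saves when each device holds one bit and each reception is corrupted independently. Gallager [3] showed that $O(\ln\ln N)$ binary transmissions per device suffice to collect all bits. Goyal, Kindler and Saks [4] proved that this is optimal for a binary symmetric channel with fixed crossover probability, with any amount of interaction. Threshold functions [5] and the Hamming weight [4] need only a constant number of transmissions per device. In random planar networks, even the sum costs $\Theta(\ln\ln N)$ transmissions per device [6], [7]. Better bounds are known for other channels. Erasure links allow $O(\log^*N)$ rounds [8], but they use the fact that a received symbol is never wrong. The lower bound also fails when the speaking order is chosen adaptively [9]. These results count discrete transmissions. Over a Gaussian link, the natural cost is energy [10], and a device may divide it among many weak real signals. The lower bound of [4] does not cover such signals. To our knowledge, under a hard energy budget the best available bound was Gallager's $O(\ln\ln N)$, and it was not known whether bounded energy suffices.

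We answer this question with analog transmission, which Yan and Li [1] analyze for DFL. They unroll several rounds of analog aggregation into a signal plus independent noise terms, and add the second moments of those terms. The error then grows only as the square root of the number of receptions. We use a similar square-root law to compute long parity checks cheaply. The paper makes three contributions.

- We give a three-round analog scheme that announces the parity of $k$ bits with total energy $O(k^{2/3})$. The cost per participating bit vanishes as $k$ grows.
- We run such checks at many scales in parallel and obtain an all-to-all exchange with energy $2b\ln2+O(\sqrt b)$ per device. The schedule and all signal energies are fixed in advance. We extend the scheme to fading links and to sums in planar networks.
- We determine the minimum energy of two-round exchange, including its leading constant. The converse allows arbitrary real signals of any dimension.

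Several ingredients have precedents. Averaging over parallel relays appears in [4], [5], [14]. Magnifying an analog error goes back to Schalkwijk and Kailath [12], and a modulo version is used in [13]. Our decoder combines Elias's iterated codes [15] with majority-logic decoding [16].

Section II defines the model. Sections III and IV treat three and two rounds, and Section V concludes. The longer proofs are in the appendices.

## II. System Model and Preliminaries

### A. Communication model

There are $N\ge2$ devices, and device $i$ holds a message $x_i\in\{0,1\}^b$. Communication takes $\tau$ rounds. In round $t$, device $i$ sends a real vector $\mathbf s_{i,t}$ on its own orthogonal sub-channel, and device $j$ receives

$$\mathbf y_{i,j,t}=\mathbf s_{i,t}+\mathbf z_{i,j,t}. \tag{1}$$

All noise coordinates are independent $\mathcal N(0,1)$ variables. The dimensions of the vectors are arbitrary but fixed in advance. Each coordinate is one *channel use*, so a complex symbol takes two uses.

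The vector $\mathbf s_{i,t}$ may be any measurable function of $x_i$, of private or shared random seeds, and of what device $i$ received in earlier rounds. A device can simulate a noisy reception of its own signal, so our protocols also use (1) with $j=i$.

### B. Energy model

A protocol has energy $E$ if

$$\sum_{t=1}^{\tau}\|\mathbf s_{i,t}\|^2\le E \tag{2}$$

for every device, every input and every realization of the noise and the seeds.

*Definition 1 (Minimum energy):* $E_\tau(N,b)$ is the infimum of the energies of $\tau$-round protocols in which, for every input, each device recovers the entire list $(x_1,\dots,x_N)$ with probability at least $2/3$.

In this normalization the Shannon limit of $-1.59$ dB equals $2\ln2$ per bit. Our converses use the success of only one device. Our two-round and three-round protocols succeed at all devices simultaneously.

### C. Preliminaries

We write $Q$ for the standard Gaussian tail, $D$ for relative entropy in nats, and $\mathrm i$ for the imaginary unit. The letters $c$ and $C$, and all implied constants, denote positive absolute constants.

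We use the following voting rule. Let $q$ be a power of two. Place packets from $\mathbb F_2^\ell$ at the points of the plane $\mathbb F_q^2$, and select all lines with one of $L\le q$ fixed slopes. Each point lies on $L$ selected lines, and any two of these meet only at that point.

Suppose that a receiver has estimates of the packets and of their sums along the selected lines. Each line through a point gives a *vote* for the packet there, namely the estimated line sum minus the estimates of the other packets on the line. If the votes are independent and each is wrong with probability at most $1/4$, Hoeffding's inequality gives

$$\Pr(\text{the most frequent vote is wrong})\le e^{-L/8}. \tag{3}$$

## III. Performance Analysis on Three Communication Rounds

### A. Analog relaying mechanism

Fix an integer $m\ge1$. Let $B$ be a set of at most $m^3$ devices holding bits $u_i\in\{0,1\}$, and let $U=\sum_{i\in B}u_i$. Choose any $h=2^{17}m^4$ distinct devices as relays.

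**Algorithm 1: Analog parity relaying**

1. *Round 1.* Each $i\in B$ sends $\frac{2}{\sqrt m}(2u_i-1)$. From its receptions $y_{i,r}$, relay $r$ forms $\hat U_r=\frac12\sum_{i\in B}\big(1+\frac{\sqrt m}{2}y_{i,r}\big)$.
2. *Round 2.* Relay $r$ sends $\frac{\sqrt2}{m}\exp(\mathrm i\pi\hat U_r/m^2)$. Each device $j$ averages its $h$ receptions and records the argument $\alpha_j$ of the average.
3. *Round 3.* Relay $r$ sends $\frac{\sqrt2}{m}\exp(\mathrm i m\alpha_r)$. Each device $j$ again averages and records the argument $\beta_j$.
4. *Output.* Device $j$ declares $U$ even if $\cos(m\beta_j)>0$, and odd otherwise.

*Theorem 1: In Algorithm 1, each device finds the parity of $U$ with error probability at most $2^{-7}$. Each member of $B$ spends energy $4/m$ in one channel use, and each relay spends $4/m^2$ in four uses.*

*Proof:* See Appendix A. ∎

For $k=m^3$ bits, the total energy is $O(k^{2/3})$. After the first round, a relay knows $U$ only to within about $m^2$. The relays' errors are independent, so together they determine $U$ to constant accuracy. Each later round improves the resolution of a single device by a factor of $m$, at total energy $O(m^2)$.

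### B. Performance analysis

In the exchange protocol, each device sends a codeword for its own message. This leaves every receiver with a small constant fraction of wrong messages. In the same three rounds, the network runs Algorithm 1 on checks of rapidly increasing length. Each receiver then removes its errors locally, starting with the shortest checks. The costs of the scales form a convergent series.

*Theorem 2: Let $0<\delta\le1/3$ and $\Lambda=\ln(N/\delta)$, and suppose that $N\ge(4\Lambda)^{48}$. For every $b\ge1$ there is a three-round protocol with energy*

$$E\le2b\ln2+C\sqrt b \tag{4}$$

*in which all devices recover all messages with probability at least $1-\delta$. Each device makes $O(b^3+\sqrt b\,\Lambda^6)$ channel uses. For $\delta=1/6$, the energy (4) is achievable for every $N\ge2$.*

*Proof:* See Appendix B. ∎

*Remark 1:* Consider a DFL algorithm that performs $T\le\exp(N^{1/50})$ noiseless exchanges of $b$-bit updates, and take $\delta=1/(NT)$. For large $N$, Theorem 2 reproduces the entire run exactly with probability at least $1-1/N$, at energy (4) per exchange.

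The next bound adapts the single-link converse of [10] to interactive protocols under (2).

*Theorem 3: For every $\tau$, $N$ and $b$,*

$$\sqrt{(N-1)E_\tau(N,b)}\ \ge\ Q^{-1}\big(2^{-(N-1)b}\big)+Q^{-1}(1/3). \tag{5}$$

*Proof:* See Appendix C. ∎

*Corollary 1: For every $\tau\ge3$, we have $E_\tau(N,b)=\Theta(b)$ uniformly in $N$. As $b\to\infty$, the ratio $E_\tau(N,b)/b$ tends to $2\ln2$ uniformly in $N$, and*

$$\sup_{N\ge2}E_\tau(N,b)=2b\ln2+\Theta(\sqrt b). \tag{6}$$

*Proof:* We have $Q^{-1}(1/3)>0.43$. For $n\ge1$, the quantity $Q^{-1}(2^{-n})$ is nonnegative, and it equals $\sqrt{2n\ln2}-o(1)$ as $n\to\infty$. Hence (5) gives $E_\tau\ge cb$ in all cases, and $E_\tau\ge2b\ln2+c\sqrt{b/N}$ for large $b$. Combine these bounds with (4), and take $N=2$ for the lower bound in (6). ∎

### C. Impact of fading and limited range

*Corollary 2: Suppose that each transmitted coordinate in (1) is multiplied by a real gain known to the receiver. Let the gains be i.i.d. over links and channel uses, with mean square $g\in(0,\infty)$. Then three rounds with energy $(2b\ln2+C\sqrt b)/g$ achieve success probability $2/3$ for every $N$ and $b$.*

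*Proof:* Take the protocol with $\delta=1/6$. Repeat each symbol $n$ times, scaled by $\sqrt{(1+b^{-1/2})/(gn)}$. Maximum-ratio combining returns the symbol plus conditionally Gaussian noise. By the law of large numbers, we can choose $n$ so that all the finitely many noise variances are at most one with probability at least $5/6$. On this event the receivers add noise to reproduce (1). ∎

This covers fast Rayleigh fading and independent symbol losses.

Now place the devices independently and uniformly in the unit square, and let (1) apply only between devices within distance $R\le1$. For fixed $\gamma>0$ and $R\le N^{-\gamma}$, computing the sum of their bits over a fixed binary symmetric channel requires $\Omega(N\ln\ln N)$ transmissions [7].

*Corollary 3: If $NR^2\ge(\ln N)^{49}$, a designated device can compute the exact sum of all $N$ bits with probability $1-o(1)$, using energy $O(1)$ per device.*

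*Proof:* Use square cells of side $1/\lceil3/R\rceil$. Devices in the same cell, or in cells sharing a side, hear one another. By a Chernoff bound, with probability $1-o(1)$ every cell has at least $c(\ln N)^{49}$ devices.

Apply Theorem 2 in each cell with $\delta=N^{-2}$. Then pass subtotals toward the designated device along a spanning tree of the cells. All members of a cell send each of the $O(\ln N)$ bits of its subtotal antipodally, sharing a total energy of $8\ln N$ per bit. Each reception of such a bit fails with probability at most $N^{-4}$. This phase costs $o(1)$ per device, and a union bound finishes the proof. ∎

## IV. Performance Analysis on Two Communication Rounds

### A. Performance analysis

With only two rounds, a relay cannot use the pooled observations of the other relays. No choice of signals makes up for this.

*Theorem 4: For all sufficiently large $N$,*

$$2\ln\ln N-5\ln\ln\ln N-C\ \le\ E_2(N,1)\ \le\ 2\ln\ln N+C. \tag{7}$$

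*Moreover, $E_2(N,b)=O(b+\ln\ln N)$.*

*Proof:* See Appendix D. ∎

The upper bound is a version of Gallager's protocol [3]. The lower bound compares inputs that differ in one bit, as in [4]. The argument of [4] charges each relay for the bits that it sends, which gives no bound for real vectors. We instead charge it for the information that its received signal carries about its first-round noise.

### B. Performance comparison

*Corollary 4: As $N\to\infty$, the minimum energies are as follows. The last column holds uniformly in $b$.*

| Rounds | $b=1$ | General $b$ |
|---|---|---|
| $\tau=1$ | $(2+o(1))\ln N$ | $\Theta(b+\ln N)$ |
| $\tau=2$ | $(2+o(1))\ln\ln N$ | $\Theta(b+\ln\ln N)$ |
| $\tau\ge3$ | $\Theta(1)$ | $\Theta(b)$ |

*Proof:* For $\tau=1$ and uniform bits, a receiver faces $N-1$ independent binary tests. Its best success probability is $(1-Q(\sqrt E))^{N-1}$, which antipodal signals attain for every input. This gives the first entry. Lemma 2 in Appendix B gives $E_1=O(b+\ln N)$. The rest follows from Corollary 1, Theorem 4, and the fact that $E_\tau(N,b)$ is nondecreasing in $b$ and nonincreasing in $\tau$. ∎

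## V. Conclusions

We have determined the order of the energy needed for all-to-all exchange over Gaussian broadcast links, for every number of rounds. The $\ln\ln N$ growth is unavoidable with two rounds and disappears with three. With three rounds, the energy per bit approaches the Shannon limit as the messages lengthen, at a rate independent of the network size.

The results are asymptotic, and the constants in the construction are large. For one-bit messages the scheme uses polylogarithmically many weak symbols per device, so it is consistent with the lower bound of [4]. The least bandwidth compatible with constant energy, and the best constant for a fixed $b$, remain open.

## Appendix A: Proof of Theorem 1

The following lemma separates the error shared by all devices from their private errors.

***Lemma 1:*** *Suppose that the $h=2^{17}m^4$ relays send $\frac{\sqrt2}{m}e^{\mathrm i(\theta+\psi_r)}$. Here $\theta$ is fixed, and the $\psi_r$ are i.i.d. and symmetric with $\mathbb E\psi_r^2\le1$. Then the argument of the average received by device $j$ is $\theta+\varphi+\chi_j$ modulo $2\pi$, where $\varphi$ depends only on $(\psi_r)$. Outside an event of probability at most $2^{-9}$, determined by $(\psi_r)$, the following hold:*

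- *$|\varphi|\le\pi/(8m^2)$;*
- *given $(\psi_r)$, the $\chi_j$ are i.i.d. and symmetric, with second moment at most $2^{-13}\pi^2/m^2$.*

*Proof:* See Appendix E. ∎

The errors $\hat U_r-U$ are i.i.d. centered Gaussians with variance $|B|m/16\le m^4/16$. So Lemma 1 applies to round 2 with $\theta=\pi U/m^2$ and $\mathbb E\psi_r^2\le\pi^2/16$. Condition on first-round noise outside its exceptional event. Since $m$ is an integer,

$$m\alpha_r\equiv(\pi U/m+m\varphi)+m\chi_r\pmod{2\pi}.$$

The variables $m\chi_r$ are i.i.d. and symmetric, with second moment below one. Lemma 1 therefore applies to round 3 and gives errors $\varphi'$ and $\chi'_j$ with

$$m\beta_j\equiv\pi U+m^2\varphi+m\varphi'+m\chi'_j\pmod{2\pi}.$$

Outside the second exceptional event, $|m^2\varphi+m\varphi'|\le\pi/4$. Chebyshev's inequality then gives $|m\chi_j'|<\pi/4$, except with conditional probability at most $2^{-9}$. In that case the sign of $\cos(m\beta_j)$ is $(-1)^U$. The total error probability is at most $3\cdot2^{-9}<2^{-7}$. The energies and channel uses can be read from the algorithm. ∎

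## Appendix B: Proof of Theorem 2

We need a codebook for the initial estimates and a procedure that corrects them.

***Lemma 2:*** *There are $2^b$ unit vectors in dimension $O(b^3)$ with the following property. Suppose that one is sent with amplitude $A$, and the receiver is given a fixed list of $M$ candidates containing it. If $u\ge0$ and*

$$A\Big(1-\frac1{2b}\Big)\ge\sqrt{2\ln M}+2u,$$

*then maximum-correlation decoding fails with probability at most $e^{-u^2/2}$.*

*Proof:* See Appendix F. ∎

***Lemma 3:*** *Let $\Lambda>1$ and $N\ge(4\Lambda)^{48}$, and let $m\in[8,16\Lambda]$ be a power of two. Let each device hold a fixed packet in $\mathbb F_2^\ell$. There is a three-round scheme with energy $O(\ell\,m^{-1}\ln m)$ and $O(\ell\Lambda^5)$ channel uses per device that has the following property.*

*Suppose that a receiver is afterwards given estimates of the $N$ packets. Suppose that these are mutually independent, independent of the noise in the scheme, and each wrong with probability at most $1/(16m^3)$. Then the receiver can compute new estimates, each wrong with probability at most $e^{-4\Lambda}$.*

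*Proof:* See Appendix G. ∎

*Transmissions.* Put $\ell=\lceil\sqrt b\rceil$ and $J=\lceil12\sqrt\Lambda\rceil$. Let $m_*$ be the largest power of two not exceeding $16\Lambda$. Pad each message with zeros as needed, and cut its first $J\ell$ bits into packets numbered $t=0,\dots,J-1$.

In round 1, each device sends the codeword of its whole message from Lemma 2, with amplitude

$$A=\frac{\sqrt{2b\ln2}+10}{1-1/(2b)}.$$

For each $t$, on separate channel uses, the network runs Lemma 3 on the packets numbered $t$, with parameter

$$m^{(t)}=\min\{2^{3+\lfloor t/2\rfloor},\,m_*\}.$$

The transmissions in Lemma 3 do not depend on the initial estimates. All instances therefore fit into the same three rounds.

*Cost.* We have $A^2=2b\ln2+O(\sqrt b)$. The remaining energy is at most

$$C\ell\sum_{t<J}\frac{\ln m^{(t)}}{m^{(t)}}\le C\ell\Big(\sum_{t\ge0}(t+1)2^{-t/2}+J\,\frac{\ln m_*}{m_*}\Big)=O(\sqrt b).$$

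This proves (4). The number of channel uses is $O(b^3+J\ell\Lambda^5)$.

*Decoding.* A receiver handles $t=0,\dots,J-1$ in order. At step $t$, it decodes each codeword among the messages consistent with the packets already recovered. It extracts packet $t$ from each result and corrects these estimates by Lemma 3. After the last step it decodes the codewords once more and outputs the results.

*Error probability.* Consider an idealized receiver that is given the true earlier packets at every step. If it makes no error in any corrected packet or final output, the actual receiver behaves identically.

If $t\ell\ge b$, only one candidate remains at step $t$. Otherwise there are $2^{b-t\ell}$ candidates, and

$$\sqrt{2b\ln2}-\sqrt{2(b-t\ell)\ln2}\ \ge\ \frac{t\ell\sqrt{2\ln2}}{2\sqrt b}\ \ge\ \frac t2.$$

Lemma 2 with $u=5+t/4$ bounds each codeword error by

$$\varepsilon_t=\exp\Big(-\frac{25}2-\frac{5t}4-\frac{t^2}{32}\Big)\le2^{-13-3t/2}\le\frac1{16(m^{(t)})^3}.$$

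For fixed messages, the idealized estimate for sender $i$ depends only on the noise on that sender's codeword. The independence hypotheses of Lemma 3 therefore hold. For the final decoding, $\varepsilon_J\le e^{-4\Lambda}$.

A union bound over senders, receivers and steps gives failure probability at most $N^2(J+1)e^{-4\Lambda}$. This is at most $\delta$, because $J+1\le N$ and $e^{-\Lambda}=\delta/N$.

*Small networks.* For $\delta=1/6$, the condition on $N$ holds above an absolute constant $N_0$. For $N\le N_0$, use Lemma 2 alone with $u=\sqrt{2\ln(6N_0^2)}$. Its energy also satisfies (4). ∎

## Appendix C: Proof of Theorem 3

Take a protocol of energy $E$ and uniform messages, and put $\Sigma=(N-1)E$. List the scalar symbols sent by devices $2,\dots,N$ in time order as $a_1,a_2,\dots$. Let $y_1,y_2,\dots$ be their receptions at device 1.

Given the messages, the seeds and the noise at the other devices, each $a_n$ is a function of $y_1,\dots,y_{n-1}$. Append one symbol, ignored by the decoder, so that $\sum_n a_n^2=\Sigma$ always holds.

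Let $P$ be the true law. Let $P_0$ be the law when the $y_n$ are pure noise and all devices still follow the protocol. With $Z=\sum_n a_ny_n$,

$$\frac{dP}{dP_0}=e^{Z-\Sigma/2}.$$

Successive conditioning gives $\mathbb E_0e^{\lambda Z-\lambda^2\Sigma/2}=1$ for every real $\lambda$. Hence $Z\sim\mathcal N(0,\Sigma)$ under $P_0$.

Under $P_0$, the output of device 1 is independent of the other messages. It is therefore correct with probability at most $2^{-(N-1)b}$. The Neyman–Pearson lemma gives

$$\frac23\le Q\Big(Q^{-1}\big(2^{-(N-1)b}\big)-\sqrt\Sigma\Big),$$

which rearranges to (5). ∎

## Appendix D: Proof of Theorem 4

*Upper bound.* Put $L=\lceil8\ln(3N^2)\rceil$, and let $q$ be the least power of two with $q\ge L$. For large $N$ we have $q^2\le N$. Arrange the messages in copies of $\mathbb F_q^2$, completing the last copy with publicly known zeros. Assign the selected lines cyclically to the devices. Lines in one plane then have distinct relays, and each device serves at most two lines.

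In round 1, each message is sent with error probability at most $1/(16q)$ per receiver. For $b=1$, an antipodal signal of energy $2\ln(16q)=2\ln\ln N+O(1)$ suffices. For general $b$, Lemma 2 gives energy $O(b+\ln\ln N)$.

In round 2, each relay sends the sum in $\mathbb F_2^b$ of its estimates along its line. By Lemma 2, energy $O(b)$ makes the reception error at most $1/16$.

Each vote is wrong with probability at most $3/16$. For a fixed message and receiver, the $L$ votes use disjoint noise variables, even when the receiver is one of the relays. By (3), the probability of any error is at most $N^2e^{-L/8}\le1/3$.

*Lower bound.* Let $\phi_\pm$ be the density of $\mathcal N(\pm\sqrt E,1)$. For a bounded positive function $K$ on $\mathbb R$, define

$$p_\pm=\int K\phi_\pm,\qquad \mathrm{Ent}_\pm(K)=\int K\ln(K/p_\pm)\,\phi_\pm.$$

***Lemma 4:*** *With $\Gamma=1+16(1+E)/Q(\sqrt E)$,*

$$(p_+-p_-)\ln\frac{p_+}{p_-}\le\Gamma\big(\mathrm{Ent}_+(K)+\mathrm{Ent}_-(K)\big).$$

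*Proof:* See Appendix H. ∎

Write the input as a uniform $x\in\{\pm1\}^N$, and let $x^i$ be $x$ with bit $i$ flipped. Fix the seeds so that device 1 succeeds with average probability at least $2/3$.

The two possible first-round signals of device $i$ are at distance at most $2\sqrt E$. Their reception at device $k$ can therefore be simulated, using independent local noise, from

$$V_{k,i}=\sqrt E\,x_i+\mathcal N(0,1).$$

So we may assume that device $k$ observes $V_k=(V_{k,i})_{i\ne k}$. Its second-round signal is then a randomized function of $(x_k,V_k)$ with squared norm at most $E$.

Let $Y_k$ be the reception of this signal at device 1, and let $P_x^k$ be its law given $x$. Given $x$, the variables $V_1,Y_2,\dots,Y_N$ are independent. Denote their joint law by $P_x$.

For fixed $x$, the coordinates of $V_k$ are independent. A Gaussian channel with input energy $E$ carries at most $E/2$ nats in any dimension. Hence

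$$\sum_{i\ne k}I(V_{k,i};Y_k\mid x)\le I(V_k;Y_k\mid x)\le E/2. \tag{8}$$

Fix $i\ne k$ and all bits except $x_i$. Let $K_y(v)$ be the density of $Y_k$ at $y$ given $V_{k,i}=v$. It is bounded and positive, and it does not depend on $x_i$. Apply Lemma 4 to $K_y$ and integrate over $y$:

$$D(P_x^k\|P_{x^i}^k)+D(P_{x^i}^k\|P_x^k)\le\Gamma\big(I(V_{k,i};Y_k\mid x)+I(V_{k,i};Y_k\mid x^i)\big).$$

Averaging over $x$ and using (8), we obtain

$$\sum_{i\ne k}\mathbb E_xD(P_x^k\|P_{x^i}^k)\le\Gamma E/2. \tag{9}$$

Flipping $x_i$ also changes the laws of $V_{1,i}$ and $Y_i$. The first contributes divergence $2E$. The second contributes at most $2E$ by convexity, since any two signals are at distance at most $2\sqrt E$. Thus, for $i$ uniform in $\{2,\dots,N\}$, summing (9) over $k$ gives

$$\mathbb E_{x,i}D(P_x\|P_{x^i})\le4E+\Gamma E/2. \tag{10}$$

Now reveal $w=x^i$, which is independent of $i$ and has $w_1=x_1$. Given $w$, a correct output identifies $i$. The information about $i$ in the view of device 1, given $w$, is at most $\mathbb E\,D(P_{w^i}\|P_w)$. This is the left side of (10). Fano's inequality yields

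$$\tfrac23\ln(N-1)-\ln2\le4E+\Gamma E/2\le C(1+E)^{5/2}e^{E/2},$$

where we used $Q(\sqrt E)\ge c\,e^{-E/2}/\sqrt{1+E}$. If $E>2\ln\ln N$, there is nothing to prove. Otherwise, taking logarithms gives the lower bound in (7). ∎

## Appendix E: Proof of Lemma 1

For every nonzero complex $w$,

$$|\operatorname{Arg}w|\le\pi|w-1|. \tag{11}$$

This is immediate if $|w-1|\ge1$. Otherwise it follows from $|\operatorname{Arg}w|\le\arcsin|w-1|$.

Let $W=h^{-1}\sum_re^{\mathrm i\psi_r}$ and $\varphi=\operatorname{Arg}W$. By symmetry, $\rho=\mathbb EW=\mathbb E\cos\psi_r\ge1/2$. By independence, $\mathbb E|W-\rho|^2\le1/h$. Hence $|W-\rho|\le1/(16m^2)$, except with probability at most $256m^4/h=2^{-9}$. On this good event, $|W|\ge1/4$, and (11) applied to $W/\rho$ gives $|\varphi|\le\pi/(8m^2)$.

After division by $\sqrt2/m$, the average at device $j$ equals

$$e^{\mathrm i\theta}W+\frac{\zeta_j}{2^9m}.$$

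The $\zeta_j$ are independent, with independent $\mathcal N(0,1)$ real and imaginary parts. Set

$$\chi_j=\operatorname{Arg}\Big(1+\frac{\zeta_je^{-\mathrm i\theta}}{2^9mW}\Big).$$

Given $(\psi_r)$, these variables are i.i.d. They are symmetric because the law of $\zeta_j$ is invariant under rotation and conjugation. On the good event, (11) bounds their second moment by $32\pi^2/(2^{18}m^2)=2^{-13}\pi^2/m^2$. ∎

## Appendix F: Proof of Lemma 2

Choose $2^b$ independent uniform vectors from $\{\pm n^{-1/2}\}^n$, where $n=12b^3$. A given pair has inner product above $1/(2b)$ with probability at most $e^{-n/(8b^2)}<4^{-b}$. So some choice has no such pair.

The correlation of the reception with the correct codeword is $A$ plus a standard Gaussian. Each other correlation is a standard Gaussian plus at most $A/(2b)$. Compare all correlations with $A-u$. Since $Q(v)\le\frac12e^{-v^2/2}$ for $v\ge0$, the error probability is at most

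$$Q(u)+M\,Q\big(\sqrt{2\ln M}+u\big)\le e^{-u^2/2}.\qquad∎$$

## Appendix G: Proof of Lemma 3

*Sums of packets.* By the Gilbert–Varshamov bound, there is a binary linear code of dimension $\ell$, length at most $C\ell$ and relative distance at least $1/4$. To announce a sum of packets, each owner encodes its packet, and Algorithm 1 is run on every coded coordinate.

By linearity, the true parities form the codeword of the sum. By Theorem 1 and Markov's inequality, a receiver gets at least an eighth of them wrong with probability at most $1/16$. So it decodes the sum with error probability at most $1/16$.

*Scales.* Put $m_0=m$, $m_{s+1}=m_s^2$ and $q_s=m_s^3$. Let $S\ge1$ be the first index with $m_S\ge m\Lambda$. Then $m_S\le(m\Lambda)^2\le(4\Lambda)^4$. Set

$$L_s=\lceil8\ln(16q_{s+1})\rceil\quad(s<S),\qquad L_S=\lceil32\Lambda\rceil.$$

Since $q_s\ge512$ and $q_S\ge512\Lambda$, we have $L_s\le q_s$ for all $s\le S$. Also,

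$$\prod_{s=0}^Sq_s^2\le m_S^{12}\le N,\qquad 2^{17}m_s^4\le m_S^{12}\le N.$$

Arrange the packets in copies of the box $\prod_{s=0}^S\mathbb F_{q_s}^2$, completing the last copy with publicly known zeros. There are at most $2N$ positions in total.

Write a position in a box as $(v_0,\dots,v_S)$. An *$s$-plane* is obtained by varying $v_s$ and fixing the other coordinates. In every $s$-plane, select the lines of $L_s$ fixed slopes. Announce the sum along each selected line as above, with parameter $m_s$. Every run of Algorithm 1 has its own channel uses in all three rounds. A receiver's estimates of the line sums are therefore mutually independent.

*Cost.* At scale $s$, a device is an owner in at most $C\ell L_s$ runs, each costing $4/m_s$. There are at most $C\ell L_sN/m_s^3$ runs at this scale, and each needs $2^{17}m_s^4\le N$ relays. Assign the relays cyclically. They are then distinct within each run, and each device relays $O(\ell L_sm_s)$ times at cost $4/m_s^2$.

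The energy per device is thus at most

$$C\ell\sum_{s=0}^S\frac{L_s}{m_s}\le C\ell\Big(\sum_{s<S}\frac{\ln m_s}{m_s}+\frac1m\Big)\le C\ell\,\frac{\ln m}m.$$

The number of channel uses is $O(\ell\sum_sL_sm_s)=O(\ell\Lambda^5)$.

*Decoding.* For $s=0,\dots,S$, the receiver simultaneously replaces all its estimates by applying the voting rule in the $s$-planes. We claim that two properties hold before stage $s$:

1. Each estimate is wrong with probability at most $1/(16q_s)$.
2. The estimate at $(v_0,\dots,v_S)$ depends only on initial estimates and on line estimates of scales below $s$, all within the sub-box having the same $(v_s,\dots,v_S)$.

Both hold for $s=0$. Assume that they hold for some $s$. Distinct points of an $s$-plane lie in disjoint sub-boxes. Their estimates are therefore mutually independent, and independent of the line estimates of scale $s$.

It follows that the $L_s$ votes at a point are independent. Each is wrong with probability at most $1/16+q_s/(16q_s)=1/8$. By (3), the new estimate is wrong with probability at most $e^{-L_s/8}$.

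For $s<S$ this bound is at most $1/(16q_{s+1})$, which gives property 1 at the next stage. Property 2 persists because stage $s$ varies only $v_s$. For $s=S$ the bound is at most $e^{-4\Lambda}$, as required. ∎

## Appendix H: Proof of Lemma 4

By homogeneity and symmetry, assume $p_+=1$ and $p_-=p\le1$. Put $a=\sqrt E$ and $d=\mathrm{Ent}_+(K)$.

The function $\min(\phi_+,\phi_-)$ has integral $2Q(a)$. Integrate the inequality

$$(1-\sqrt p)^2\le2(\sqrt K-1)^2+2(\sqrt K-\sqrt p)^2$$

against it. Since $(\sqrt t-1)^2\le t\ln t-t+1$ for $t>0$, we obtain

$$Q(a)(1-\sqrt p)^2\le\mathrm{Ent}_+(K)+\mathrm{Ent}_-(K). \tag{12}$$

The probability density $\nu=K\phi_+$ has divergence $d$ from $\mathcal N(a,1)$. The variational formula for relative entropy gives $\lambda(\mathbb E_\nu v-a)\le d+\lambda^2/2$ for all $\lambda>0$. Hence $\mathbb E_\nu v\le a+\sqrt{2d}$. Since $p=\mathbb E_\nu e^{-2av}$, Jensen's inequality yields

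$$\ln(1/p)\le2a\big(a+\sqrt{2d}\big)\le4E+d. \tag{13}$$

If $p\ge1/4$, then

$$(1-p)\ln(1/p)\le(1-p)^2/p\le9(1-\sqrt p)^2.$$

If $p<1/4$, then $(1-\sqrt p)^2\ge1/4$, and (13) gives

$$(1-p)\ln(1/p)\le16E(1-\sqrt p)^2+d.$$

In both cases the left side is at most $16(1+E)(1-\sqrt p)^2+d$. Substituting (12) proves the lemma. ∎
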